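\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{dsfont}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[nohead]{geometry}
\usepackage{enumitem}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}[1]{\mathds 1_{\{#1\}}}
\newcommand{\bF}{\mathbf F}
\newcommand{\bt}{\mathbf t}

\title{How Many Prices Does It Take to Signal via Money?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bos and Pollrich show that public transfers can replace, up to any error $\eps$, the signals that a mechanism sends to an aftermarket. We determine how many different payments this takes. Suppose that continuation payoffs are Lipschitz in the agent's type and in the aftermarket's belief, and that interim allocations and transfers have bounded variation. With one agent, or with an aftermarket that concerns only the winner, $\Theta(\eps^{-5/3})$ prices are necessary and sufficient in the worst case. The lower bound holds even if the original mechanism always sells at the same price. With $n\ge2$ agents and a general aftermarket, the answer is $\Theta(\eps^{-n})$ transfer vectors. We also find the exact exponent for every integer order of smoothness in the type. As a consequence, the approximation theorem fails when money is indivisible and payments are either capped or nonnegative. With one agent and integer payments capped at $B$, the worst-case error is of order $B^{-3/5}$.
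\end{abstract}

\section{Introduction}

A published price both moves money and informs whoever reads it. When a buyer later deals with competitors, lenders or other sellers, she cares about what they infer from the price she paid. \citet{BP} prove that a designer can almost completely separate these two roles. Whatever she achieves with hidden transfers and explicit signals, she can achieve up to $\eps$ with public transfers and no signals. Their mechanism usually charges an amount that spells out the signal, and on rare occasions charges a large amount that restores the expected payment.

This paper is about the first half of that construction, which requires a different transfer vector for every signal. Real numbers offer an unlimited supply, but actual payments are made in whole cents and have few digits. We ask how far the encoding can be compressed. How many different public prices does the designer need to reproduce a signaling mechanism up to $\eps$?

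Without an aftermarket, two prices are enough, since a lottery between them delivers any bounded expected payment. With an aftermarket, one might expect the answer to be $1/\eps$, the number of prices needed to announce a valuation to precision $\eps$. But a signal also determines what each type would gain by imitating each other type. On a grid of mesh $\eps$ there are $\eps^{-2}$ such incentive constraints, and the usual argument from Carath\'eodory's theorem keeps one signal for each.

Our main result is that neither count is correct. Assume that continuation payoffs are Lipschitz in the type and in the belief, and that interim allocations and transfers have bounded variation. For a single agent, or for an aftermarket that concerns only the winner, the worst-case number of prices is $\Theta(\eps^{-5/3})$. If payoffs have $r$ bounded derivatives in the type, the exponent is
\[
\beta=\frac{2r+3}{2r+1}.
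\]
For $n$ agents and a general aftermarket it is $\max\{n,\beta\}$. The lower bounds cover all mechanisms, with arbitrary messages, randomization and payment sizes. They hold even though the designer is free to induce beliefs quite different from the original ones.

These bounds show where the theorem of \citet{BP} stops. Under our assumptions it survives indivisible money, provided payments can be arbitrarily large and of either sign. It fails if indivisible payments are capped. It also fails if they must be nonnegative, however large they may be. For a single agent with Lipschitz payoffs, a cap $B$ on integer payments causes a worst-case error of order $B^{-3/5}$, whereas divisible money achieves $O(1/B)$. The shortage of prices then costs more than the limit on the rare large payment.

\medskip

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:results} proves the lower bounds, the matching upper bounds, and the consequences for indivisible money. Section \ref{sec:conclusion} lists what remains open.

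\section{Related Literature}\label{sec:lit}

The model, the notion of approximation and the rare correcting payment are due to \citet{BP}. They do not bound the number of transfers used, and they ask when bounded transfers suffice. Corollary \ref{cor:money} gives the worst-case answer for one agent when money is indivisible. Aftermarkets that involve only the winner are studied by \citet{Dworczak}. Replacing a payment by a lottery over two amounts is a device that \citet{EEM} use to protect privacy and \citet{RZ} use to save communication. We borrow it for the correcting payment.

\medskip

The closest bounds come from information design with few messages. \citet{LT} and \citet{DS} use Carath\'eodory's theorem to bound the number of signals by the number of states plus the number of side constraints. Applied after discretization, this gives $O(\eps^{-2})$ in our single-agent Lipschitz case. Theorem \ref{thm:upper} improves on that bound, and Theorem \ref{thm:lower} shows that no further improvement is possible. \citet{AT} and \citet{LSZ} study persuasion with a fixed number of messages. There the sender does not have to elicit the state, whereas our exponent comes from the incentive to report it. \citet{JL} bound the revenue lost by using few prices when there is no aftermarket.

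\medskip

Our tools come from convex geometry. The upper bound discards signals in rounds, using the partial coloring theorem of \citet{LM} at many scales simultaneously. This follows the method by which \citet{Matousek} and \citet{Siegel} approximate a single measure by one with small support. Here we must thin out the signal distributions of all types with one common set of weights, since otherwise posteriors would change. The lower bound uses the fact that Euclidean space embeds with bounded distortion in an $\ell_1$ space of proportional dimension \citep{FLM,Kashin}. Its signal, which hides a report beside a decoy, is in the spirit of randomized response \citep{Warner}.

\section{Preliminaries}\label{sec:model}

We work in the model of \citet{BP}. There are $n\ge1$ agents and one object. The valuations $\tilde v_i$ are independent and take values in compact intervals $V_i\subset\R_+$. Let $V=V_1\times\cdots\times V_n$. The winner is $k\in\{0,1,\ldots,n\}$, with $k=0$ meaning no sale, and the transfers are $\bt\in\R^n$. If the aftermarket holds the belief $\bF\in\Delta(V)$, agent $i$ of type $v$ obtains
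\[
v\ind{k=i}-t_i+\Phi_i(v,k,\bF).
\]
The aftermarket is \emph{winner-based} if $\Phi_i(v,k,\bF)=\ind{k=i}\varphi_i(v,F_i)$ for all $i$, where $F_i$ is the $i$th marginal of $\bF$.

A \emph{signaling mechanism} maps the agents' messages, possibly at random, to $(k,\bt)$ and a signal $s$. The aftermarket sees $(k,s)$. A \emph{public transfers mechanism} has no signal, and the aftermarket sees $(k,\bt)$. In both cases beliefs follow from the agents' strategies by Bayes' rule. Given these strategies, let $Q_i(w)$ and $T_i(w)$ be the interim winning probability and expected transfer of type $w$. Let $U_i(v,w)$ be the interim payoff of type $v$ when she behaves like type $w$, and put $u_i(v)=U_i(v,v)$.

\paragraph{Replicas.} A \emph{problem} consists of an environment, a signaling mechanism and a Bayes-Nash equilibrium of that mechanism. An \emph{$\eps$-replica} of the problem is a public transfers mechanism with a strategy profile such that no type gains more than $\eps$ by deviating, and $Q_i$, $T_i$ and $u_i$ are within $\eps$ of their original values for every $i$ and almost every type.\footnote{Apart from ignoring null sets of types in the comparison, this is the notion in Theorem 1 of \citet{BP}. It places no direct requirement on beliefs.} We call the transfers \emph{$N$-dispersed} if every set of at most $N$ transfer vectors has ex ante probability at most $3/4$. In particular, more than $N$ different vectors are then used.

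\paragraph{Regularity.} Give $V$ the maximum metric, and $\Delta(V)$ the Wasserstein distance
\[
W(\bF,\bF')=\sup\Big\{\int g\,d\bF-\int g\,d\bF' : g\text{ is $1$-Lipschitz}\Big\},
\]
which metrizes weak convergence. For $L\ge1$ and an integer $r\ge1$, a problem is \emph{$(L,r)$-regular} if, for all $i$:
\begin{enumerate}[label=(\alph*)]
\item $V_i\subset[0,L]$, $|\Phi_i|\le L$, and $\Phi_i(v,k,\cdot)$ is $L$-Lipschitz;
\item $\Phi_i(\cdot,k,\bF)$ is monotone, and its derivatives of orders $0,\ldots,r-1$ are $L$-Lipschitz;
\item $|T_i|\le L$, and $Q_i$ and $T_i$ have total variation at most $L$.
\end{enumerate}
For $r=1$, conditions (a) and (b) are a Lipschitz version of the assumptions of \citet{BP}. Remark \ref{rem:modulus} shows that continuity alone yields no rate. Condition (c) holds for some $L$ whenever $Q_i$ and $T_i$ are monotone.

Throughout, $\beta=1+2/(2r+1)$. The letters $c$ and $C$ denote positive constants that depend only on $n$, $r$ and $L$, and may change from line to line.

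\section{Results}\label{sec:results}

We begin with the lower bounds and then show that they are attained. Indivisible money and revenue maximization are treated afterwards.

\begin{thm}[Necessary Number of Prices]\label{thm:lower}
Fix $n,r\ge1$. There are $c,\eps_0>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $\eps<\eps_0$ there is a $(3,r)$-regular, winner-based problem, in which agent $1$ always wins and pays $1$, such that every $\eps$-replica has $c\,\eps^{-\beta}$-dispersed transfers.
\item There is a single problem of this kind such that, for all $\eps<\eps_0$, every $\eps$-replica has $c\,\eps^{-\beta}/\log^3(1/\eps)$-dispersed transfers.
\item There is a $(3,r)$-regular problem, not winner-based, such that for all $\eps<\eps_0$ every $\eps$-replica has $c\,\eps^{-n}$-dispersed transfers.
\end{enumerate}
\end{thm}

\begin{proof}
Steps 1 to 6 prove (i) and (ii). Step 7 proves (iii).

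\medskip
\textbf{Step 1: sign matrices.} For every integer $d\ge1$ there is a matrix $A\in\{-1,1\}^{64d\times d}$ with
\begin{equation}\label{eq:matrix}
\|Ax\|_1\ge16d\,\|x\|_2\qquad\text{for all }x\in\R^d.
\end{equation}
We recall the standard argument. Draw $M=64d$ rows $\sigma_h$ independently and uniformly. For a unit vector $x$, the variable $\langle\sigma_h,x\rangle$ has second moment $1$ and fourth moment at most $3$. H\"older's inequality gives $\E|\langle\sigma_h,x\rangle|\ge1/\sqrt3$. Let $\xi_h$ be independent fair signs. By symmetrization and then the contraction principle \citep[Chapter 4]{LedouxTalagrand},
\begin{align*}
\E\sup_{\|x\|_2=1}\Big(\E|\langle\sigma_1,x\rangle|-\frac{\|Ax\|_1}M\Big)
&\le\frac2M\,\E\sup_{\|x\|_2=1}\sum_h\xi_h|\langle\sigma_h,x\rangle|\\
&\le\frac2M\,\E\Big\|\sum_h\xi_h\sigma_h\Big\|_2\le2\sqrt{\frac dM}=\frac14.
\end{align*}
Since $1/\sqrt3-1/4>1/4$, some realization satisfies \eqref{eq:matrix}.

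\medskip
\textbf{Step 2: the environment.} All types are uniform on $[0,1]$, and $\Phi_i=0$ for $i\ge2$. We drop the index of agent $1$. Fix numbers $\alpha_1,\alpha_2,\ldots\ge0$ with sum at most $1/4$, to be chosen in Step 6, and disjoint intervals $J_\ell\subset[0,1/4]$ of lengths $\alpha_\ell$. Fix a smooth function $b\ge0$, not identically zero, with compact support in $(0,1)$ and with derivatives of orders $0,\ldots,r$ bounded by $1/2$ in absolute value.

For each $\ell$ with $\alpha_\ell>0$, put $d_\ell=2^\ell$ and take a matrix $A_\ell$ satisfying \eqref{eq:matrix} with $d=d_\ell$. Cut $J_\ell$ into $64d_\ell$ intervals of length $\lambda_\ell=\alpha_\ell/(64d_\ell)$, with left endpoints $s_{\ell h}$, and define
\[
b_{\ell h}(v)=\lambda_\ell^r\left[b\Big(\frac{v-s_{\ell h}}{\lambda_\ell}\Big)-b\Big(\frac{v-1/4-s_{\ell h}}{\lambda_\ell}\Big)\right].
\]
These functions have disjoint supports. Let $\rho_\ell(z)\in\R^{d_\ell}$ be the vector of periodic hat functions
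\[
\rho_{\ell j}(z)=\max\big\{0,\;1-d_\ell\operatorname{dist}(z,\,j/d_\ell+\mathbb Z)\big\},\qquad j=1,\ldots,d_\ell.
\]
It is a probability vector with at most two nonzero entries. Each entry has average $1/d_\ell$ over a period, and $\|\rho_\ell(z)-\rho_\ell(z')\|_1\le2d_\ell|z-z'|$. With $\mathbf 1$ the vector of ones, set
\[
\psi(v,z)=\sum_{\ell,h}b_{\ell h}(v)\,\Big[A_\ell\big(\rho_\ell(z)-\mathbf 1/d_\ell\big)\Big]_h.
\]
The function $\psi$ has period $1$ in $z$, vanishes for $v\ge1/2$, and satisfies
\begin{equation}\label{eq:psi}
\int_0^1\psi(v,z)\,dz=0\ \text{ for all }v,\qquad \psi(v+\tfrac14,z)=-\psi(v,z)\ \text{ for }v\in[0,\tfrac14].
\end{equation}
The coefficients in square brackets are at most $2$ in absolute value, and $\lambda_\ell\le1/512$. Hence $|\psi|\le1/512$, and $\psi$ is $(1/256)$-Lipschitz in $z$. The partial sums have $v$-derivatives up to order $r$ bounded by $1$, and those up to order $r-1$ converge uniformly. So the $v$-derivatives of $\psi$ of orders $0,\ldots,r-1$ are $1$-Lipschitz.

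For a belief $F$ about agent $1$, let
\[
z(F)=8\int w\,dF(w),\qquad D(F)=\min_{x,y\in[0,1]}\int\min\{|w-x|,|w-y|\}\,dF(w).
\]
Thus $D(F)\in[0,1/4]$ is the expected error of an observer who may make two guesses. It is $1$-Lipschitz in $F$. Agent $1$'s continuation payoff is zero if she loses, and if she wins it is
\begin{equation}\label{eq:phi}
\varphi(v,F)=1+\gamma v-D(F)+\psi(v,z(F))-\int\psi(w,z(F))\,dF(w).
\end{equation}
Here $\gamma\in\{-1,1\}$ is fixed, and the proof works for either value. The function $\varphi$ is bounded by $3$, is monotone and $2$-Lipschitz in $v$, and is $(2+\frac1{16})$-Lipschitz in $F$. Conditions (a) and (b) hold with $L=3$.

\medskip
\textbf{Step 3: the signaling mechanism.} Agent $1$ reports $w$, receives the object and pays $1$. The others pay nothing. The mechanism draws a uniform decoy $y\in[0,1]$ and announces the unordered pair $\{w,y\}$. Under truthful reporting the posterior $F$ puts probability $1/2$ on each of the two points, so $D(F)=0$ and $z(F)=4(w+y)$. The first identity in \eqref{eq:psi} gives $\E_y\psi(v,4(w+y))=0$ for every $v$, including $v=w$. The second, with periodicity, gives $\E_y\psi(y,4(w+y))=0$. Therefore $U(v,w)=(1+\gamma)v$ for all $v,w$. Truthful reporting is an equilibrium, and the problem is $(3,r)$-regular.

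\medskip
\textbf{Step 4: incentives force the posterior mean to be spread out.} Consider any $\eps$-replica. From now on $Q,T,U,u$ refer to the replica, and $\Pr_w$ and $\E_w$ refer to the outcome when agent $1$ behaves like type $w$. Given $(k,\bt)$, her type has law $F$. The last two terms of \eqref{eq:phi} therefore cancel in ex ante expectation, and
\begin{equation}\label{eq:surplus}
\int_0^1\big(u(v)+T(v)\big)dv=\int_0^1\big(1+(1+\gamma)v\big)Q(v)\,dv-\E\big[\ind{k=1}D(F)\big].
\end{equation}
Put $e(v)=u(v)-(1+\gamma)v$ and $\theta=3\eps$. The definition of a replica and \eqref{eq:surplus} imply
\begin{equation}\label{eq:three}
\int_0^1|e|\le\theta,\qquad\int_0^1(1-Q)\le\theta,\qquad\E\big[\ind{k=1}D(F)\big]\le\theta.
\end{equation}
The rest of the argument uses only \eqref{eq:three} and the inequalities $U(v,w)\le u(v)+\eps$.

Let $\Psi_w(v)=\E_w[\ind{k=1}\psi(v,z(F))]$. Then
\[
U(v,w)=u(w)+(1+\gamma)(v-w)Q(w)+\Psi_w(v)-\Psi_w(w).
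\]
For $w\ge1/2$ we have $\Psi_w(w)=0$, and so
\[
\Psi_w(v)\le\eps+|e(v)|+|e(w)|+2(1-Q(w)).
\]
By \eqref{eq:psi}, $\Psi_w$ has integral zero. Its $L^1$ norm is thus twice the integral of its positive part, which gives
\begin{equation}\label{eq:Psi}
\int_{1/2}^1\int_0^1|\Psi_w(v)|\,dv\,dw\le(\eps+\theta)+2\theta+4\theta\le8\theta.
\end{equation}
Fix $\ell$ with $\alpha_\ell>0$, and define
\[
p(w)=\E_w\big[\ind{k=1}\rho_\ell(z(F))\big],\qquad x(w)=p(w)-Q(w)\mathbf 1/d_\ell.
\]
On $J_\ell$ we have $\Psi_w=\sum_hb_{\ell h}[A_\ell x(w)]_h$. By \eqref{eq:matrix} and $\|x\|_2\ge\|x\|_1/\sqrt{d_\ell}$,
\[
\int_{J_\ell}|\Psi_w|=\lambda_\ell^{r+1}\Big(\int b\Big)\|A_\ell x(w)\|_1\ge\kappa_\ell\|x(w)\|_1,
\qquad\kappa_\ell=16\sqrt{d_\ell}\,\lambda_\ell^{r+1}\int b.
\]
Note that $\kappa_\ell\le1$, and that $\kappa_\ell$ is a constant multiple of $\alpha_\ell^{r+1}d_\ell^{-r-1/2}$. Suppose that
\begin{equation}\label{eq:scale}
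\theta\le\kappa_\ell/128.
\end{equation}
Then \eqref{eq:Psi} yields
\begin{equation}\label{eq:uniform}
\int_{1/2}^1\|x(w)\|_1\,dw\le\frac1{16}.
\end{equation}

\medskip
\textbf{Step 5: each price serves few types.} Let $\mathcal T$ be a finite set of transfer vectors. For $\tau\in\mathcal T$, let $F_\tau$ be the belief after observing $k=1$ and $\bt=\tau$. Choose two points attaining $D(F_\tau)$, and let $I_\tau$ be the set of types within $16\theta$ of one of them. This set has measure at most $64\theta$. By Markov's inequality and \eqref{eq:three},
\[
\Pr(k=1,\ \bt\in\mathcal T,\ \tilde v_1\notin I_\bt)\le\frac1{16}.
\]
Let $\nu(w)$ be the number of $\tau\in\mathcal T$ with $w\in I_\tau$, so that $\int_0^1\nu\le64\theta|\mathcal T|$. Let $S(w)$ be the union of the supports of the vectors $\rho_\ell(z(F_\tau))$ over these $\tau$. Then $|S(w)|\le2\nu(w)$. Each of these vectors has total mass one on $S(w)$, so
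\[
\Pr\nolimits_w(k=1,\ \bt\in\mathcal T,\ w\in I_\bt)\le\sum_{j\in S(w)}p_j(w)\le\frac{2\nu(w)}{d_\ell}+\|x(w)\|_1.
\]
Integrate over $w\ge1/2$ and use \eqref{eq:uniform}. Adding the probabilities of $\tilde v_1<1/2$, of $k\ne1$, and of the event bounded by Markov's inequality, we obtain
\[
\Pr(\bt\in\mathcal T)\le\frac{128\,\theta|\mathcal T|}{d_\ell}+\frac1{16}+\frac12+\theta+\frac1{16}.
\]
Since $\theta\le1/16$, this is at most $3/4$ when $|\mathcal T|\le d_\ell/(2048\theta)$. Hence \eqref{eq:scale} implies that the transfers are $d_\ell/(2048\theta)$-dispersed.

\medskip
\textbf{Step 6: the choice of scales.} For (i), let $\ell$ be the largest index for which \eqref{eq:scale} holds with $\alpha_\ell=1/4$. Use this value of $\alpha_\ell$ and set all the others to zero. For small $\eps$ the index exists, and $d_\ell\ge c\,\eps^{-2/(2r+1)}$. Step 5 gives the claim.

For (ii), take $\alpha_\ell=1/(8\ell^2)$ for all $\ell$. Given a small $\eps$, let $\ell$ be the largest index satisfying \eqref{eq:scale}. Then $\ell\le C\log(1/\eps)$, and the failure of \eqref{eq:scale} at $\ell+1$ gives
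\[
d_\ell\ge c\,\eps^{-2/(2r+1)}\,\ell^{-(4r+4)/(2r+1)}.
\]
As $(4r+4)/(2r+1)<3$, Step 5 again gives the claim.

\medskip
\textbf{Step 7: general aftermarkets.} Let all types be uniform on $[0,1]$, and let $\Phi_i=1-D_1(F_i)$, where $D_1(F)=\min_x\int|w-x|\,dF(w)$. The signaling mechanism keeps the object, charges everybody $1$ and publishes all reports. Every report yields payoff zero, so truthful reporting is an equilibrium.

In an $\eps$-replica, $1-2\eps\le\int(u_i+T_i)\le\eps+1-\E D_1(F_i)$, so $\E D_1(F_i)\le3\eps$. With probability at least $3/4$, every type is then within $12n\eps$ of its posterior median. The vector of medians is determined by $(k,\bt)$. Hence
\[
\Pr(\bt\in\mathcal T)\le\tfrac14+(n+1)\,|\mathcal T|\,(24n\eps)^n,
\]
which proves (iii).
\end{proof}

The exponent $5/3$ has a simple source. The buyer wants the aftermarket to narrow her type down to two candidates, so each price can serve only a set of types of measure about $\eps$. Each posterior mean also makes imitation tempting for some types and unattractive for others. A Lipschitz payoff can accommodate $d$ unrelated patterns of temptation, each of height $1/d$. A uniform decoy averages them out exactly. A type that uses only a small fraction of the patterns leaves a residue of at least about $d^{-1}\cdot d^{-1/2}$, which exceeds $\eps$ until $d$ reaches $\eps^{-2/3}$. Each of $1/\eps$ groups of types therefore needs $\eps^{-2/3}$ prices.

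The next theorem shows that no regular problem is worse.

\begin{thm}[Sufficient Number of Prices]\label{thm:upper}
Fix $n,r,L$. There is $C$ such that, for every $(L,r)$-regular problem and every $\eps\in(0,1)$:
\begin{enumerate}[label=(\roman*)]
\item There is an $\eps$-replica that uses at most $C\eps^{-\max\{n,\beta\}}$ transfer vectors. All its payments are integers of absolute value at most $C\eps^{-\max\{1,\beta/n\}}$.
\item If the aftermarket is winner-based, there is an $\eps$-replica in which only the winner pays, and her payment is an integer of absolute value at most $C\eps^{-\beta}$.
\end{enumerate}
\end{thm}

Together with Theorem \ref{thm:lower}, this shows that for $L\ge3$ the worst-case number of transfer vectors is $\Theta(\eps^{-\max\{n,\beta\}})$ in general, and $\Theta(\eps^{-\beta})$ for winner-based aftermarkets. The proof rests on a way of discarding signals.

\begin{lem}[Reweighting]\label{lem:weights}
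Let $O$ be a finite set and let $d\ge1$. For $a=1,\ldots,m$ and $o\in O$, let $p_{ao}\ge0$ with $\sum_op_{ao}\le1$. Let $g_{ao}$ be a function whose derivative of order $r-1$ is $L$-Lipschitz, defined on an interval of length at most $L$ that depends only on $a$. Let $\Lambda_1,\ldots,\Lambda_R$ be linear forms on $\R^O$. Then there is $\omega\in\R_+^O$, with at most $256r(md+R)$ nonzero entries, such that $\Lambda_j(\omega)=\Lambda_j(\mathbf 1)$ for all $j$ and, for all $a$,
\[
\sum_o\omega_op_{ao}=\sum_op_{ao},\qquad\Big\|\sum_o(\omega_o-1)p_{ao}g_{ao}\Big\|_\infty\le Cd^{-r-1/2}.
\]
\end{lem}

\begin{proof}
We use Theorem 4 of \citet{LM} in the following form. Suppose that countably many vectors $y_j\in\R^{N'}$ and thresholds $\zeta_j\ge0$ satisfy $\sum_j\exp(-\zeta_j^2/16)\le N'/16$. Then some $x\in[-1,1]^{N'}$ has $|\langle x,y_j\rangle|\le\zeta_j\|y_j\|_2$ for all $j$, and at least $N'/2$ of its coordinates equal $\pm1$.\footnote{The published statement has finitely many vectors and gives $N'/2$ coordinates within an arbitrarily small distance of $\pm1$. The form used here follows by compactness of the cube.}

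Cut the domain of a function $g$ into $2^j$ equal intervals. On each, interpolate $g$ by a polynomial of degree at most $r-1$ at $r$ interior nodes in fixed relative positions. Call the result $P_jg$, and put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. Taylor's theorem gives $\|g_{ao}-P_jg_{ao}\|_\infty\le C2^{-jr}$. Thus $g_{ao}=\sum_j\Delta_jg_{ao}$, and $\|\Delta_jg_{ao}\|_\infty\le C2^{-jr}$ for $j\ge1$. For any $g$, the function $\Delta_jg$ is a polynomial of degree at most $r-1$ on each interval of level $j$. Its supremum norm is therefore at most $C$ times its largest absolute value at the $r2^j$ nodes of that level.

Start from $\omega=\mathbf 1$. Suppose that the current $\omega$ satisfies the required equalities and has $N>256r(md+R)$ nonzero entries. Put $q_{ao}=\omega_op_{ao}$. Since $\sum_o\max_aq_{ao}\le m$, the support of $\omega$ contains a set $O'$ of at least $N/2$ elements on which $\max_aq_{ao}\le2m/N$. Consequently
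\begin{equation}\label{eq:light}
\sum_{o\in O'}q_{ao}^2\le2m/N\qquad\text{for every }a.
\end{equation}
Let $J\ge0$ be the largest integer with $mr2^J\le N/256$. For $x\in\R^{O'}$, extended by zero to $O$, write $G_a=\sum_ox_oq_{ao}g_{ao}$. We impose three families of constraints on $x$.
\begin{itemize}
\item The $m+R$ forms $\sum_ox_oq_{ao}$ and $\Lambda_j((x_o\omega_o)_o)$ have threshold $0$.
\item For $j\le J$, the values of each $\Delta_jG_a$ at the nodes of level $j$ have threshold $0$.
\item For $j>J$, these values have threshold $6\sqrt{j-J}$.
\end{itemize}
Since $\exp(-36/16)<1/4$, the sum in the hypothesis of the partial coloring theorem is at most
\[
m+R+2mr2^J+\sum_{j>J}mr2^j4^{-(j-J)}\le\frac N{64}\le\frac{|O'|}{16}.
\]
Take the resulting $x$. After changing its sign if necessary, at least $N/8$ of its coordinates equal $-1$. The new weights $\omega_o(1+x_o)$ are nonnegative, satisfy the same equalities, and have at most $7N/8$ nonzero entries. They change $\sum_o\omega_op_{ao}g_{ao}$ by $G_a$. By \eqref{eq:light} and $2^J>N/(512rm)$,
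\[
\|G_a\|_\infty\le\sum_{j>J}\|\Delta_jG_a\|_\infty\le C\sqrt{\frac mN}\sum_{j>J}2^{-jr}\sqrt{j-J}\le C\Big(\frac mN\Big)^{r+1/2}.
\]
Repeat until $N\le256r(md+R)$. Every round starts with $N>md$, and $N$ falls geometrically. The errors therefore sum to at most $Cd^{-r-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It is enough to construct a $C\delta$-replica of the stated size for every $\delta\in(0,1)$, and then take $\delta=\eps/C$. We first prove (i).

\medskip
\textbf{Step 1: finitely many messages and labels.} By condition (c), each $V_i$ can be cut into at most $3L/\delta+1$ intervals, called cells, on each of which $v$, $Q_i$ and $T_i$ vary by at most $\delta$. Agent $i$'s messages are her cells of positive probability. She reports her own cell. A type whose cell has probability zero sends a best response, which does not affect beliefs.

Partition the compact space $\Delta(V)$ into finitely many Borel classes of diameter at most $\delta$. The \emph{label} $o$ of an outcome of the original equilibrium consists of the winner, denoted $k_o$, and the class of the posterior. Let $O$ be the set of labels of positive probability. Let $p_o(\mathbf a)$ be the probability of $o$ given the profile of cells $\mathbf a$. For a cell $a$ of agent $i$, let $p_{ao}$ be its probability given $\tilde v_i\in a$.

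Let $\bF_o$ be the posterior after observing $o$ when labels are drawn from $p_o(\mathbf a)$ using the cells alone. Let $\overline\bF_o$ be the law of the types given $o$ in the original equilibrium. These two beliefs give the same probability to each profile of cells, so $W(\bF_o,\overline\bF_o)\le\delta$. Also, $\overline\bF_o$ is an average of posteriors in one class. By convexity of $W$, it is within $\delta$ of each of them. For every cell $a$ of agent $i$ and every fixed $v\in V_i$, it follows that
\begin{equation}\label{eq:discrete}
\Big|\sum_op_{ao}\Phi_i(v,k_o,\bF_o)-\E\big[\Phi_i(v,k,\bF)\mid\tilde v_i\in a\big]\Big|\le2L\delta,
\end{equation}
where the expectation refers to the original equilibrium.

\medskip
\textbf{Step 2: few labels.} Apply Lemma \ref{lem:weights} with one index $a$ for each message of each agent, with $g_{ao}=\Phi_i(\cdot,k_o,\bF_o)$, and with $d=\delta^{-2/(2r+1)}$. Use the linear forms $\omega\mapsto\sum_{o:k_o=k}\omega_op_o(\mathbf a)$, one for each $k$ and $\mathbf a$. Then $m\le C/\delta$ and $R\le C\delta^{-n}$, so only $N\le C\delta^{-\max\{n,\beta\}}$ labels have positive weight.

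The numbers $\omega_op_o(\mathbf a)$ form a probability distribution for each $\mathbf a$, with the same distribution of winners as before. The likelihood of $o$ has been multiplied by a factor that does not depend on $\mathbf a$. The posterior after $o$ is therefore still $\bF_o$. By the lemma, \eqref{eq:discrete} remains true with $\omega_op_{ao}$ in place of $p_{ao}$ and $C\delta$ on the right.

\medskip
\textbf{Step 3: payments.} Let $H=1+\lceil\max\{L/\delta,N^{1/n}\}\rceil$. Give the remaining labels distinct codes $f(o)\in\{1,\ldots,H-1\}^n$. Let $\overline Q_i(a)$ and $\overline T_i(a)$ be the conditional means of $Q_i$ and $T_i$ on the cell $a$.

After reports $\mathbf a$, the mechanism draws $o$ with probability $\omega_op_o(\mathbf a)$ and selects the winner $k_o$. With probability $1-\delta$ it charges $f(o)$ or $-f(o)$, according to a fair coin. The aftermarket then learns $o$ and nothing else about the types, and the expected payment is zero. With probability $\delta$ it charges each agent $i$ either $H$ or $-H$, with mean $\overline T_i(a_i)/\delta$. At most $2N+2^n$ vectors are used. Every observation that any messages can produce has positive probability under the prescribed strategies.

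\medskip
\textbf{Step 4: incentives.} Reporting $a$ gives the winning probability $\overline Q_i(a)$ and the expected transfer $\overline T_i(a)$. For $v\in a$, these are within $\delta$ of $Q_i(v)$ and $T_i(v)$. By Step 2 and $|\Phi_i|\le L$, the payoff of any type $v$ from reporting $a$ is within $C\delta$ of
\[
\overline U_i(v,a)=\E\big[U_i(v,\tilde v_i)\mid\tilde v_i\in a\big],
\]
where $U_i$ refers to the original equilibrium. That equilibrium gives $\overline U_i(v,a)\le u_i(v)$ for all $a$. Moreover, $U_i(\cdot,w)$ is $(1+L)$-Lipschitz, so for $v$ and $w$ in the same cell,
\[
U_i(v,w)\ge u_i(w)-(1+L)\delta\ge U_i(w,v)-(1+L)\delta\ge u_i(v)-2(1+L)\delta.
\]
The truthful report thus yields a payoff within $C\delta$ of $u_i(v)$, and no report yields more than $u_i(v)+C\delta$. This proves (i).

\medskip
\textbf{Step 5: winner-based aftermarkets.} Now let the label of an outcome with winner $i\ge1$ consist of $i$ and the class of the marginal $F_i$. Let $O_i$ be the set of these labels. For a cell $a$ of agent $i$ we have $\sum_{o\in O_i}p_{ao}=\overline Q_i(a)$. Step 1, applied to marginals, gives \eqref{eq:discrete} with the sum over $O_i$. Apply Lemma \ref{lem:weights} to each $O_i$ separately, with the cells of agent $i$, the same $d$, and $R=0$. At most $N\le C\delta^{-\beta}$ labels remain for each agent. Give them codes $f(o)\in\{1,\ldots,N\}$, distinct within each $O_i$, and let $H=1+\lceil\max\{N,nL/\delta\}\rceil$.

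With probability $1-\delta$, the mechanism draws the winner from its original distribution given $\mathbf a$. If the winner is $i\ge1$, it draws $o\in O_i$ with probability $\omega_op_{a_io}/\overline Q_i(a_i)$ and charges her $\pm f(o)$ with a fair sign. In this branch the interim probability of $o$ is $\omega_op_{a_io}$, so reweighting again leaves the posterior about the winner unchanged. With probability $\delta$, the mechanism instead chooses the winner $i$ uniformly from $\{1,\ldots,n\}$ and charges her $\pm H$ with mean $n\overline T_i(a_i)/\delta$. Losers never pay. Expected transfers equal $\overline T_i(a_i)$, and winning probabilities are within $\delta$ of $\overline Q_i(a_i)$. Step 4 now gives (ii).
\end{proof}

The construction gains over Carath\'eodory's theorem by treating coarse and fine variation in the imitator's type differently. For $r=1$ and each report, it preserves exactly the discretized payoffs of only about $\eps^{-2/3}$ imitators. Between them, each signal contributes an error of order $\eps^{-2/3}$. The weights are chosen so that these errors largely cancel, leaving a total of order $\eps$.

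\medskip

We can now measure what a smallest unit of money costs.

\begin{cor}[Indivisible Money]\label{cor:money}
Let $n=1$ and $L\ge3$, and consider $(L,r)$-regular problems.
\begin{enumerate}[label=(\roman*)]
\item Suppose that payments must be integers in $[-B,B]$, with $B$ large. Every problem has a $CB^{-1/\beta}$-replica, and some problem has no $cB^{-1/\beta}$-replica.
\item Suppose that payments are uncapped but must be nonnegative multiples of $\eta$, where $1/\eta$ is a large integer. Every problem with $T\ge1$ has a $C\eta^{1/\beta}$-replica, and some problem with $T\equiv1$ has no $c\eta^{1/\beta}$-replica.
\item Under either restriction, with any fixed $B$ or $\eta$, the problem of Theorem \ref{thm:lower}(ii) has no $\eps$-replica once $\eps$ is small enough.
\end{enumerate}
\end{cor}

\begin{proof}
In (i), at most $2B+1$ prices are available. In (ii), a replica of a problem with $T\equiv1$ has expected payment at most $2$. Since payments are nonnegative, the $10/\eta+1$ prices in $[0,10]$ then have probability at least $4/5$. The negative claims in (i) and (ii) follow from Theorem \ref{thm:lower}(i), and (iii) follows from Theorem \ref{thm:lower}(ii).

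The positive claim in (i) is Theorem \ref{thm:upper}(i). For (ii), run its proof with $\delta=C\eta^{1/\beta}$, where $C$ is large enough that $N\le1/\eta$. In Step 3, use the codes $\eta,2\eta,\ldots,N\eta$ without random signs. In the rare event, charge either $0$ or an integer $H>L/\delta$, with mean
\[
\frac{\overline T(a)-(1-\delta)\E[f(o)\mid a]}{\delta}\in[0,L/\delta].
\]
Expected transfers are again $\overline T(a)$, and Step 4 is unchanged.
\end{proof}

For Lipschitz payoffs the two rates are $B^{-3/5}$ and $\eta^{3/5}$. With divisible money, the codes can be placed in $(0,1)$ and only $H$ must respect the cap, so the error is $O(1/B)$. The signaling mechanisms used for the lower bounds charge exactly $1$, so neither restriction affects them.

The lower bound also applies to a seller who cares only about revenue.

\begin{example}[Revenue maximization]
Take $n=1$ and $\gamma=-1$ in \eqref{eq:phi}, and give the buyer the outside option $0$. Identity \eqref{eq:surplus}, which holds for signaling mechanisms too, becomes
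\[
\int T=1-\int(1-Q)-\E\big[\ind{k=1}D(F)\big]-\int u.
\]
No individually rational mechanism earns more than $1$, so the decoy mechanism is optimal. Now take any public transfers mechanism with an $\eps$-equilibrium in which $u\ge-\eps$ and revenue is at least $1-\eps$. The three nonnegative quantities $\int(1-Q)$, $\E[\ind{k=1}D(F)]$ and $\int(u+\eps)$ sum to at most $2\eps$. Hence $\int|u|\le3\eps$, and \eqref{eq:three} holds. In the environment of Theorem \ref{thm:lower}(i), coming within $\eps$ of the optimal revenue therefore takes $\Omega(\eps^{-\beta})$ public prices.
\end{example}

\begin{rem}[Strict incentives]
The bound in Theorem \ref{thm:lower}(i) does not depend on exact indifference. Start from the problem built for the error $3\eps$, with $\gamma=1$. Add $\eps v\int w\,dF(w)$ to $\varphi$, and add $\eps w^2/4$ to the payment after the report $w$. The payoff $U(v,w)$ changes by $\eps(vw/2+v/4-w^2/4)$, so the truthful report becomes uniquely optimal. Every $\eps$-replica of the new problem is a $3\eps$-replica of the old one.
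\end{rem}

\begin{rem}[Pure reputation]
Suppose that $\Phi_i$ does not depend on the agent's true type, as in the examples of \citet{BP}. The functions $g_{ao}$ are then constant, and the proof of Lemma \ref{lem:weights} makes no error even with $d=1$. Theorem \ref{thm:upper} holds with $1$ in place of $\beta$. The additional prices are thus due to the interaction between type and belief.
\end{rem}

\begin{rem}[Continuity alone]\label{rem:modulus}
In Step 7 of the proof of Theorem \ref{thm:lower}, take $n=1$ and replace $D_1$ by $h(D_1)$, where $h$ is continuous and strictly increasing with $h(0)=0$. A replica has $\E h(D_1(F))\le3\eps$. Applying Markov's inequality twice, the type is within $8h^{-1}(24\eps)$ of its posterior median with probability at least $3/4$. At least $c/h^{-1}(24\eps)$ prices are then needed, and this number can grow arbitrarily fast as $\eps\to0$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

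Public payments can replace signals only if enough different payments are available. For regular problems we have found the worst-case number up to a constant factor. With one agent and Lipschitz payoffs, the price must carry $\frac53\log_2(1/\eps)+O(1)$ bits in the worst case, two thirds more than it would take to publish the valuation itself to precision $\eps$.

Two questions remain. For a single fixed problem, our lower bound is within a factor $\log^3(1/\eps)$ of the upper bound, and we do not know how far this gap can be narrowed. Also, our lower bound uses a continuation payoff that oscillates in the posterior mean. It would be useful to know which of the standard aftermarkets, such as resale or oligopoly, need more than order $1/\eps$ prices.

\begin{thebibliography}{99}

\bibitem[Aybas and Turkel(2026)]{AT}
Aybas, Y. C. and Turkel, E. (2026), `Persuasion with coarse communication', arXiv:1910.13547.

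\bibitem[Bos and Pollrich(2026)]{BP}
Bos, O. and Pollrich, M. (2026), `Signaling via money', arXiv:2610.03146.

\bibitem[Doval and Skreta(2024)]{DS}
Doval, L. and Skreta, V. (2024), `Constrained information design', \emph{Mathematics of Operations Research} 49.

\bibitem[Dworczak(2020)]{Dworczak}
Dworczak, P. (2020), `Mechanism design with aftermarkets: Cutoff mechanisms', \emph{Econometrica} 88.

\bibitem[Eilat et~al.(2023)]{EEM}
Eilat, R., Eliaz, K. and Mu, X. (2023), `Privacy preserving auctions', CEPR Discussion Paper 18662.

\bibitem[Figiel et~al.(1977)]{FLM}
Figiel, T., Lindenstrauss, J. and Milman, V. D. (1977), `The dimension of almost spherical sections of convex bodies', \emph{Acta Mathematica} 139.

\bibitem[Jin and Li(2026)]{JL}
Jin, Y. and Li, Y. (2026), `Coarse price discrimination', arXiv:2611.29933.

\bibitem[Kashin(1977)]{Kashin}
Kashin, B. S. (1977), `Diameters of some finite-dimensional sets and classes of smooth functions', \emph{Mathematics of the USSR-Izvestiya} 11.

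\bibitem[Le Treust and Tomala(2019)]{LT}
Le Treust, M. and Tomala, T. (2019), `Persuasion with limited communication capacity', \emph{Journal of Economic Theory} 184.

\bibitem[Ledoux and Talagrand(1991)]{LedouxTalagrand}
Ledoux, M. and Talagrand, M. (1991), \emph{Probability in Banach Spaces}, Springer.

\bibitem[Lovett and Meka(2015)]{LM}
Lovett, S. and Meka, R. (2015), `Constructive discrepancy minimization by walking on the edges', \emph{SIAM Journal on Computing} 44. Theorem numbering as in arXiv:1203.5747.

\bibitem[Lyu et~al.(2023)]{LSZ}
Lyu, Q., Suen, W. and Zhang, Y. (2023), `Coarse information design', arXiv:2305.18020.

\bibitem[Matou\v{s}ek(1996)]{Matousek}
Matou\v{s}ek, J. (1996), `Improved upper bounds for approximation by zonotopes', \emph{Acta Mathematica} 177.

\bibitem[Rubinstein and Zhao(2021)]{RZ}
Rubinstein, A. and Zhao, J. (2021), `The randomized communication complexity of randomized auctions', \emph{Proceedings of the 53rd ACM Symposium on Theory of Computing}.

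\bibitem[Siegel(2023)]{Siegel}
Siegel, J. W. (2023), `Optimal approximation of zonoids and uniform approximation by shallow neural networks', arXiv:2307.15285.

\bibitem[Warner(1965)]{Warner}
Warner, S. L. (1965), `Randomized response: A survey technique for eliminating evasive answer bias', \emph{Journal of the American Statistical Association} 60.

\end{thebibliography}
\end{document}
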